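# Degree Heterogeneity Decides Whether a Large Hebbian Network with Fast Fatigue Can Hop among Random Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excitable network of Johnson, Marro and Torres, in which binary nodes are updated in parallel and Hebbian weights suffer fast fatigue. The patterns are independent and unbiased, and the fatigue exponent is at least two. The wiring is a random graph with mean degree at least $(\log N)^2$ and a bounded spread of expected degrees. We prove that, in the large-network limit, hopping between different memories is possible if and only if the degree law is not a point mass. With homogeneous wiring the ranking of the memories is never reversed. With any heterogeneity, fatigue above a sharp threshold and low enough temperature, every sequence of memories is an orbit on a repelling chaotic set. Weak feedback keeps the stochastic network on any such orbit for exponentially long times, even at a small load proportional to the mean degree. Hopping can also sustain itself in suitable parameter windows. With two memories, every heterogeneous law has a stable hopping cycle. With any fixed number, an arbitrarily small fraction of suitably chosen hubs makes all cyclic orderings of the memories stable at once.

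---

A nervous system does not rest in a memory once it has found it. Recollections follow one another, often with no cue, and this wandering has long been associated with chaotic activity [1]. The classical attractor network [2] explains how a memory is reached, but it contains nothing that would select the next one.

The usual remedies put the succession into the stored material. One may write it into asymmetric weights [3,4], or store overlapping patterns and let depression lead from each to a neighbor [5]. Much less is known for unrelated patterns stored with the plain Hebb rule. Hopping was reported in simulations of fully connected networks with fast synaptic noise [6]. However, the mean-field equations for two orthogonal patterns were later noticed to give only switching between a pattern and its negative [7]. A recent theory for units with slow adaptation finds that structured transitions between random memories are strongly suppressed when the units are binary [8].

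Johnson, Marro and Torres [9] placed fast fatigue on a heterogeneous graph. From simulations and a mean-field map for one pattern, they concluded that heterogeneity lowers the fatigue needed for chaos, and so favors tasks that require instability. Here we show that its role in their model is more basic: it decides whether a large network can change memories by itself at all. We first justify the mean-field map for many patterns on a quenched graph. We then prove that homogeneous wiring forbids hopping in this map (Theorem 1), while any heterogeneous wiring allows every itinerary at low temperature beyond the threshold of [9] (Theorem 2). Finally, we find parameters at which hopping persists without a stimulus (Theorems 3 and 4).

Consider $N$ nodes with states $S=\{s_i=\pm1\}$. Let $p$ be a probability law with mean one and compact support in $(0,\infty)$, and let $\kappa_-$ and $\kappa_+$ be the extremes of the support. Draw $\kappa_1,\dots,\kappa_N$ independently from $p$. Join distinct nodes independently, setting $\epsilon_{ij}=\epsilon_{ji}=1$ with probability $d\kappa_i\kappa_j/N$, where
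$$(\log N)^2\le d\le N/\kappa_+^2 .$$
All other $\epsilon_{ij}$ vanish. This is the independent-edge version of the ensemble in [9], and node $i$ has degree about $d\kappa_i$. We call $p$ *homogeneous* if $p=\delta_1$, and *heterogeneous* otherwise. The second class includes the bimodal laws and the power laws truncated at a fixed ratio of degrees.

The network stores $M\ge2$ patterns, given by independent uniform vectors $\xi_i\in\{\pm1\}^M$. Fix $\alpha\ge2$ (the simulations in [9] use $\alpha=2$) and put $\zeta(v)=\sum_\nu|v^\nu|^\alpha$. The local overlaps and fields are
$$m_j=\frac1d\sum_l\epsilon_{jl}\,\xi_l s_l,\qquad H_i=\frac\beta d\sum_j\epsilon_{ij}\,(\xi_i\cdot\xi_j)\,[1-\lambda\zeta(m_j)]\,s_j .$$
In the notation of [9], $\beta=d/(NT)$ and $\lambda=(1-\Phi)/(1+M/N)$. As in that model, the fatigue factor may be negative at well-connected nodes, and our hopping results use this.

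At each step all nodes are redrawn independently, with means $\tanh(H_i+\kappa_i\,\xi_i\cdot I)$. The vector $I\in\mathbb R^M$ is a stimulus, which is zero unless mentioned and may depend on the past. A configuration is *prepared at* $z\in\mathbb R^M$ if its nodes are drawn independently with means $\tanh(\kappa_i\,\xi_i\cdot z)$.

The macroscopic variables are, for $n\in\{0,1,\alpha+1\}$,
$$\mu_n(S)=\frac1N\sum_i\kappa_i^n\,\xi_i s_i,\qquad X(S)=\beta\,[\mu_1-\lambda\zeta(\mu_1)\mu_{\alpha+1}].$$
The usual overlap vector is $m=\mu_0$. Write $\langle\cdot\rangle$ for the average over $\kappa\sim p$ and a uniform $\xi\in\{\pm1\}^M$, and define
$$G_n(x)=\langle\kappa^n\xi\tanh(\kappa\,\xi\cdot x)\rangle,\qquad f=G_1-\lambda\zeta(G_1)\,G_{\alpha+1},\qquad F=\beta f. \tag{1}$$
The map $F$ is the many-pattern form of the map in [9]. It commutes with permutations and sign changes of the coordinates.

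Vector norms are Euclidean and matrix norms are operator norms. Since
$$\langle(\xi\cdot v)^2\rangle=|v|^2,\qquad\langle(\xi\cdot v)^4\rangle\le3|v|^4, \tag{2}$$
the maps $G_n$ and their first two derivatives are bounded uniformly in $M$. The same holds for $\zeta$ on bounded sets, and hence for $f$. Constants $C$ may depend on $p,\alpha,\beta,\lambda$, but not on $N$, $d$, $M$ or the accuracy $\eta$ below.

**Lemma.** *Fix $0<\eta\le1$, and let $N\to\infty$ with $M\le\eta^3d$. With probability tending to one, the graph and the patterns have the following property. For every $S$ and every $|I|\le1$, the next configuration $S'$ satisfies*
$$|m(S')-G_0(z)|+|X(S')-F(z)|\le C\eta,\qquad z=X(S)+I, \tag{3}$$
*except with probability at most $e^{-\eta^2N}$. The same bound holds if $S'$ is prepared at any $z$ with $|z|\le1+\sup|F|$.*

*Proof.* We use two published estimates, both with universal constants.

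- An $n\times M$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt M+t)$, except with probability $2e^{-t^2}$ [10, Theorem 4.4.5].
- Let $Y$ be a symmetric $N\times N$ matrix with independent centered entries, $|Y_{ij}|\le\sigma_*$ and $\sum_j\mathbb EY_{ij}^2\le\sigma^2$. Then $\mathbb P(\|Y\|\ge C\sigma+t)\le Ne^{-t^2/(C\sigma_*^2)}$ [11, Corollary 3.12 and Remark 3.13].

The following three properties hold with probability tending to one.

(i) The matrix $\Xi$ with rows $\xi_i$ has norm at most $C\sqrt N$. By Chernoff's bound all degrees are at most $Cd$, and for every $j$ the rows indexed by the neighbors of $j$ form a matrix of norm at most $C\sqrt d$. Therefore $|m_j|$, $|\mu_n|$ and $|X|$ are at most $C$ for all configurations.

(ii) Put $W_{ij}=\epsilon_{ij}/d-\kappa_i\kappa_j/N$ and $\tilde W_{ij}=W_{ij}\,\xi_i\cdot\xi_j$. Then
$$\|W\|\le C/\sqrt d,\qquad\|\tilde W\|\le C\sqrt{M/d}.$$
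To see this, condition on all $\kappa_i$ and $\xi_i$. The diagonals are bounded by $1/d$ and $M/d$. Off the diagonal, $W$ has $\sigma^2\le C/d$ and $\sigma_*\le1/d$. For $\tilde W$ we have $\sigma^2\le CM\|\Xi\|^2/(dN)\le CM/d$, and Hoeffding's inequality for the products $\xi_i\cdot\xi_j$ gives $\sigma_*\le\sqrt{6M\log N}/d$. Take $t=C\sigma_*\sqrt{\log N}$ and use $d\ge(\log N)^2$.

(iii) Uniformly for $z$ in a fixed ball,
$$\Big|\frac1N\sum_i\kappa_i^n\,\xi_i\tanh(\kappa_i\,\xi_i\cdot z)-G_n(z)\Big|\le C\eta .$$
For fixed $z$, the component of the sum along a unit vector is an average of independent sub-Gaussian variables. It deviates by $C_1\eta$ with probability at most $2e^{-C_1^2\eta^2N/C}$. A $\frac12$-net of the unit sphere and an $\eta$-net of the ball give at most $(C/\eta)^M\le e^{C\eta^2N}$ pairs, so a union bound applies for large $C_1$. By (i), both terms are $C$-Lipschitz in $z$, and the bound extends to the whole ball.

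Now fix $S$. Since $m_j^\nu-\kappa_j\mu_1^\nu=\sum_lW_{jl}\xi_l^\nu s_l$, property (ii) gives
$$\sum_j|m_j-\kappa_j\mu_1|^2\le CMN/d\le C\eta^2N .$$
Set $y_j=[1-\lambda\zeta(m_j)]s_j$ and $\bar y_j=[1-\lambda\kappa_j^\alpha\zeta(\mu_1)]s_j$. By (i), $|y|\le C\sqrt N$ and $|y-\bar y|\le C\eta\sqrt N$. The matrix $J_{ij}=\kappa_i\kappa_j\,\xi_i\cdot\xi_j/N$ has norm at most $C$, and
$$H=\beta(J+\tilde W)y,\qquad\beta(J\bar y)_i=\kappa_i\,\xi_i\cdot X(S).$$
Hence $\sum_i(H_i-\kappa_i\,\xi_i\cdot X)^2\le C\eta^2N$. By (i) and (iii), the conditional mean of $\mu_n(S')$ is then within $C\eta$ of $G_n(z)$. For a prepared configuration this follows from (iii) alone.

Along any unit vector, $\mu_n(S')$ is a sum of independent spins whose squared coefficients total at most $C/N$. Hoeffding's inequality and a $\frac12$-net put the three vectors $\mu_n(S')$ within $C\eta$ of their means, except with probability $e^{-\eta^2N}$. This proves (3). ∎

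Spectral bounds were used in a related way for static retrieval in [12]. From now on, statements about the network assume $M\le\eta^3d$, hold with probability tending to one, and concern times up to
$$t_N=e^{\eta^2N/2}.$$
By a union bound, (3) holds at all these times, with $z_{t+1}=X(S_t)+I_t$. If $M=o(d)$, then $\eta$ is arbitrary and $F$ describes the large-network limit exactly over any fixed time.

The first consequence is an obstruction. It extends the observation of [7] to many patterns and to the stochastic network.

**Theorem 1.** *Let $p$ be homogeneous, and let $\beta>0$ and $\lambda$ be arbitrary. Then $F$ and $G_0$ preserve every cone $\{|x^\nu|\ge|x^{\nu'}|\}$. In the network, from any initial configuration and with stimuli of norm at most $I_{\max}\le1$,*
$$|m^\nu(t)|\ge|m^{\nu'}(t)|\quad\Longrightarrow\quad|m^{\nu'}(t+\ell)|\le|m^\nu(t+\ell)|+C^{\ell}(\eta+I_{\max}).$$

*Proof.* All the $G_n$ coincide with $G=G_0$, so $F(x)$ is a scalar multiple of $G(x)$. By symmetry we may assume $x^\nu\ge x^{\nu'}\ge0$. Averaging over $\xi^\nu$ and $\xi^{\nu'}$ gives
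$$G^\nu(x)\pm G^{\nu'}(x)=\langle\tanh(x^\nu\pm x^{\nu'}+Z)\rangle, \tag{4}$$
where $Z$ collects the other terms of $\xi\cdot x$. Since $Z$ is symmetric, the right side is an odd increasing function of $x^\nu\pm x^{\nu'}$. Thus $G^\nu\ge|G^{\nu'}|$, and the cone is preserved.

In the network, $X(S_t)$ is a scalar multiple of $m(t)$, so its $F$-orbit stays in the cone. By (3) and the Lipschitz bound on $F$, the point $z_{t+\ell}$ is within $C^\ell(\eta+I_{\max})$ of $F^{\ell-1}(X(S_t))$. Apply $G$ and use (3) once more. ∎

A macroscopic change of memory therefore takes a time at least of order $\log[1/(\eta+I_{\max})]$. In particular, at fixed $M$ and without stimuli, the hopping rate of a homogeneous network vanishes as $N\to\infty$, however chaotic the amplitude of its activity may be.

Any heterogeneity removes the obstruction. Let $\mathcal A=\{\pm e_1,\dots,\pm e_M\}$ label the patterns and their negatives, and put
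$$\lambda_0=1/\langle\kappa^{\alpha+1}\rangle .$$
For $M/N\to0$, this corresponds to the value $\Phi_0=1-\langle k\rangle^{\alpha+1}/\langle k^{\alpha+1}\rangle$, which was derived in [9] as the onset of pattern–antipattern oscillations.

**Theorem 2.** *Let $p$ be heterogeneous.*

*(a) For each $\lambda>\lambda_0$ there is $q\in(0,1)$, with $q\to1$ as $\lambda\downarrow\lambda_0$, for which the following holds. Given $\delta>0$, let $\beta$ exceed a bound that does not depend on $M$. Then $F$ has a compact invariant set on which it is conjugate to the one-sided full shift on $\mathcal A$. The orbit $(x_t)$ coded by an arbitrary sequence $(w_t)$ in $\mathcal A$ satisfies*
$$|G_0(x_t)-qw_t|\le\delta\qquad\text{for all }t\ge0 .$$
*The network prepared at $x_0$ satisfies $|m(t)-qw_t|\le\delta+C^{t+1}\eta$ without any stimulus. If $\eta$ is small, feedback stimuli of norm at most $C\eta$ improve this to $\delta+C\eta$ for all $t\le t_N$.*

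*(b) The threshold is sharp. If $\lambda<\lambda_0$ and $q\in(0,1)$, there is $\delta>0$ such that, for all large $\beta$ and all $w\in\mathcal A$,*
$$|G_0(x)-qw|\le\delta\quad\Longrightarrow\quad|G_0(F^t(x))-w|\le\tfrac1{10}\quad\text{for all }t\ge1 .$$

*Proof.* Write $g_n(u)=\langle\kappa^n\tanh\kappa u\rangle$, $a=g_1$ and $b=g_{\alpha+1}$. For $w\in\mathcal A$,
$$G_n(uw)=g_n(u)\,w,\qquad DG_n(uw)=g_n'(u)\,\mathbb 1. \tag{5}$$
Hence, for $u>0$,
$$f(uw)=a\,(1-\lambda a^{\alpha-1}b)\,w,\qquad Df(uw)=(a'-\lambda a^\alpha b')\,\mathbb 1-\alpha\lambda a^{\alpha-1}a'b\;ww^{\mathsf T}.$$

(a) The function $a^{\alpha-1}b$ increases from $0$ to $1/\lambda_0$. So there is a unique $u_*>0$ with $\lambda a^{\alpha-1}b=1$, and $u_*\to\infty$ as $\lambda\downarrow\lambda_0$. Put $q=g_0(u_*)$.

The $2M$ points $u_*w$ are zeros of $f$. At each of them, the eigenvalues of $Df$ along $w$ and across $w$ are
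$$D_\parallel=-(\alpha-1)a'-\frac{ab'}b<0,\qquad D_\perp=a\Big(\frac{a'}a-\frac{b'}b\Big).$$
Let $\tilde{\mathbb E}$ refer to the law proportional to $\kappa\tanh(\kappa u_*)\,p(d\kappa)$, and let $\psi(\kappa)=2\kappa/\sinh(2\kappa u_*)$. Then $a'/a=\tilde{\mathbb E}\psi$ and $b'/b=\tilde{\mathbb E}(\kappa^\alpha\psi)/\tilde{\mathbb E}\kappa^\alpha$, so
$$D_\perp=-a\,\frac{\widetilde{\mathrm{Cov}}(\kappa^\alpha,\psi)}{\tilde{\mathbb E}\kappa^\alpha}. \tag{6}$$
Now $\kappa^\alpha$ is strictly increasing and $\psi$ is strictly decreasing. Therefore $D_\perp>0$ exactly when $p$ is heterogeneous.

The zeros are thus nondegenerate. Neither their eigenvalues nor the Lipschitz bound on $Df$ depends on $M$. The inverse function theorem gives $\rho,K>0$, independent of $M$, and $K$-Lipschitz maps $\varphi_w$ on $\{|y|\le\rho\}$ with $f\circ\varphi_w=\mathrm{id}$ and $\varphi_w(0)=u_*w$.

For large $\beta$, the maps $\Gamma_w(x)=\varphi_w(x/\beta)$ are injective contractions of $\{|x|\le2u_*\}$ into itself, and $F\circ\Gamma_w=\mathrm{id}$. The image of $\Gamma_w$ lies within $2Ku_*/\beta$ of $u_*w$, so the images are disjoint. Consequently
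$$x_t=\lim_{\ell\to\infty}\Gamma_{w_t}\circ\cdots\circ\Gamma_{w_{t+\ell}}(0)$$
is an orbit of $F$, and $(w_t)\mapsto x_0$ is a continuous injection that conjugates the shift to $F$. Since $|x_t-u_*w_t|\le2Ku_*/\beta$, the bound on $G_0(x_t)$ holds for large $\beta$.

Without a stimulus, (3) gives $|z_{t+1}-x_{t+1}|\le C|z_t-x_t|+C\eta$, which proves the first claim about the network. For the second, take $I_t=x_{t+1}-X(S_t)$. Inductively $z_t=x_t$, and (3) gives $|I_t|=|F(x_t)-X(S_t)|\le C\eta\le1$.

(b) In this part the constants may depend on $q$, but not on $\beta$. Take $w=e_1$ and $Y=\xi\cdot x$. We have $\langle|Y|\rangle\ge|x^1|$, and (2) with Hölder's inequality gives $\langle|Y|\rangle\ge|x|/\sqrt3$. Hence
$$\langle|Y|\rangle-C\le\langle Y\tanh\kappa Y\rangle=x\cdot G_0(x)\le(q+\sqrt3\,\delta)\langle|Y|\rangle ,$$
and so $|x|\le C$ for small $\delta$. Let $\phi_x=\tanh(\kappa\,\xi\cdot x)$, and choose $u$ with $g_0(u)=q$. As $\tanh$ is increasing and $1$-Lipschitz,
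$$\langle(\phi_x-\phi_{ue_1})^2\rangle\le\kappa_+\,(x-ue_1)\cdot(G_0(x)-qe_1)\le C\delta .$$

Formula (1) makes sense for any function $\phi(\kappa,\xi)$ with $|\phi|\le1$ in place of $\phi_x$. By (2), $G_0$ and $f$ are Lipschitz in $\phi$ for the $L^2$ norm. Thus $|f(x)-c_1e_1|\le C\sqrt\delta$, where $f(ue_1)=c_1e_1$. For $\phi=\xi^1$ we get $G_0=e_1$ and $f=c_2e_1$, with $c_2=1-\lambda/\lambda_0$. Both $c_1$ and $c_2$ are positive because $\lambda<\lambda_0$.

Suppose $|y-c_ie_1|\le\rho$ for $i=1$ or $2$. By (2), $\xi^1\,\xi\cdot y\ge c_i/2$ outside an event of probability $C\rho^4$, so
$$\|\phi_{\beta y}-\xi^1\|_{L^2}\le C\rho^2+2e^{-\beta\kappa_-c_i}.$$
For $\rho$ small and then $\beta$ large, this gives $|f(\beta y)-c_2e_1|\le\rho$ and $|G_0(\beta y)-e_1|\le\frac1{10}$. Choose $\delta$ with $C\sqrt\delta\le\rho$ and iterate, starting from $y=f(x)$. ∎

The passage from nondegenerate zeros to a shift is the anti-integrable argument of [13], and is related to snap-back repellers [14], which have appeared in other neural models [15,16]. Holding an unstable orbit by small feedback goes back to [17]. The ingredient specific to this model is (6). Well-connected nodes tire most, but they also saturate first. They cancel the field of the present memory and hardly respond to faint traces of the others, which the less connected nodes pass on. For homogeneous wiring $D_\perp=0$, and the traces are erased together with the present memory.

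The chaotic set just constructed is repelling, so we next ask for hopping that sustains itself. A linearly stable cycle of $F$ has arbitrarily small closed neighborhoods of its points, each mapped into the interior of the next. By (3), if $\eta$ is small enough, *a network prepared near such a cycle follows it until time $t_N$ with no stimulus*. Such cycles also survive small changes of $\beta$ and $\lambda$. It is therefore enough to find them at single parameter values.

**Theorem 3.** *Let $M=2$, let $p$ be any heterogeneous law, and let $\delta>0$. For a nonempty open set of $(\beta,\lambda)$, the map $F$ has a linearly stable cycle of period four whose overlaps $G_0$ are, in turn, within $\delta$ of $e_1,e_2,e_2,e_1$.*

*Proof.* Use the coordinates $u=x^1+x^2$ and $v=x^1-x^2$. As in (4), $G_n^1+G_n^2=g_n(u)$ and $G_n^1-G_n^2=g_n(v)$. Thus
$$F(u,v)=\beta\big(a(u)-\lambda\zeta\,b(u),\;a(v)-\lambda\zeta\,b(v)\big),$$
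$$\zeta=\Big|\frac{a(u)+a(v)}2\Big|^\alpha+\Big|\frac{a(u)-a(v)}2\Big|^\alpha .$$
The reflection $\mathsf R(u,v)=(u,-v)$ exchanges the two patterns and commutes with $F$.

Put $\bar a=1-a$ and $\bar b=1-\lambda_0b$. As $u\to\infty$, we have $1-\tanh\kappa u\sim2e^{-2\kappa u}$ and $\operatorname{sech}^2\kappa u\sim4e^{-2\kappa u}$ uniformly on the support of $p$. The law proportional to $e^{-2\kappa u}p(d\kappa)$ concentrates at $\kappa_-$. Therefore
$$\frac{\bar a'}{\bar a}\to-2\kappa_-,\qquad\frac{\bar b}{\bar a}\to\theta,\qquad\frac{\bar b'}{\bar a'}\to\theta,\qquad\text{where }\theta=\lambda_0\kappa_-^\alpha . \tag{7}$$
Heterogeneity gives $0<\theta<1$. Hence $\vartheta=1-2(1-\theta)/\alpha$ also lies in $(0,1)$.

Let $L$ be large. For $A,B$ in a compact subset of $(0,\infty)$, set
$$\beta=\frac{2LA}{\alpha\,\bar a(L)},\qquad\lambda=\lambda_0\Big(1+\frac{LB}\beta\Big).$$
The first component of $F/\beta$ is a $C^1$ function of $\lambda/\lambda_0-1$, $\bar a(u)$, $\bar a(v)$ and $\bar b(u)$. It vanishes when these do, and its linear part is
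$$-(\lambda/\lambda_0-1)+(\tfrac\alpha2-1)\,\bar a(u)+\tfrac\alpha2\,\bar a(v)+\bar b(u).$$
The second component is obtained by exchanging $u$ and $v$. Write $y_1=\bar a(u)/\bar a(L)$ and $y_2=\bar a(v)/\bar a(L)$. By (7), as $L\to\infty$, uniformly for bounded $y_1,y_2$,
$$\frac{F}L=\big(A(\vartheta y_1+y_2)-B,\;A(y_1+\vartheta y_2)-B\big)+o(1), \tag{8}$$
$$\frac{DF}L=-2\kappa_-A\left[\begin{pmatrix}\vartheta&1\\1&\vartheta\end{pmatrix}+o(1)\right]\begin{pmatrix}y_1&0\\0&y_2\end{pmatrix}. \tag{9}$$

Take five positive unknowns $A,B,Y_1,Y_2,r$, with $r>1$. Let $P=(rL,L)$. At this point $y_2=1$, and $y_1$ is exponentially small in $L$. Let $P'$ be the point at which $(y_1,y_2)=(Y_1,Y_2)$. By (7), $P'=(L,L)+O(1)$. With $E=DF(P')\,\mathsf R\,DF(P)$, we impose
$$\frac{F(P)-\mathsf RP'}L=0,\qquad\frac{F(P')-P}L=0,\qquad\frac{\operatorname{tr}E}{(2\kappa_-AL)^2}=0. \tag{10}$$
The left sides are continuous in the unknowns. By (8) and (9), they converge locally uniformly, and the limiting equations are
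$$A-B=1,\qquad\vartheta A-B=-1,$$
$$A(\vartheta Y_1+Y_2)-B=r,\qquad A(Y_1+\vartheta Y_2)-B=1,\qquad Y_1=\vartheta^2Y_2 .$$
Their solution is
$$A=\frac2{1-\vartheta},\quad B=\frac{1+\vartheta}{1-\vartheta},\quad Y_1=\frac\vartheta{1+\vartheta},\quad Y_2=\frac1{\vartheta(1+\vartheta)},\quad r=\frac{2-\vartheta}\vartheta>1 .$$
The Jacobian is block triangular, with invertible blocks for $(A,B)$, for $(Y_1,Y_2)$ and for $r$. By the stability of the Brouwer degree, (10) has a nearby solution for every large $L$.

This solution gives the cycle $P\to\mathsf RP'\to\mathsf RP\to P'\to P$, whose overlaps tend to $e_1,e_2,e_2,e_1$. Since $\operatorname{tr}E=0$, we have $DF^4(P)=E^2=-(\det E)\,\mathbb 1$. By (9), $\det E=O\big(L^4\,\bar a(rL)/\bar a(L)\big)\to0$, so the cycle is linearly stable. ∎

For more than two memories, a few hubs suffice. A *$\delta$-enrichment* of $p$ is a law obtained by mixing into $p$ two atoms of total weight at most $\delta$ and then rescaling to mean one.

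**Theorem 4.** *Fix $M\ge2$, $\delta>0$ and any law $p$, homogeneous or not.*

*(a) There are a $\delta$-enrichment of $p$ and a nonempty open set of $(\beta,\lambda)$ with the following property. For every cyclic ordering of the $M$ patterns and every choice of their signs, $F$ has a linearly stable cycle of period $2M$ that plays them in that order. At every second step, the overlap is within $\delta$ of the corresponding element of $\mathcal A$.*

*(b) For every $n$ there are a $\delta$-enrichment, parameters $(\beta,\lambda)$ and an $M$-dimensional parallelepiped $\Pi$ with the following property. For $x_0$ uniform in $\Pi$, with probability at least $1-\delta$, the overlaps at times $1,3,\dots,2nM-1$ follow a random schedule, up to sign and within $\delta$. The schedule has $n$ rounds. Each round plays the pairs $\{1,2\},\{3,4\},\dots$ in turn, and then pattern $M$ if $M$ is odd. The orders within the pairs, which are functions of $x_0$, are independent fair coin tosses over all pairs and rounds.*

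*Proof.* We first reduce $F^2$ to a piecewise affine map. Multiplying $\kappa$ by $\gamma$ is equivalent, through $x\mapsto\gamma x$, to replacing $(\beta,\lambda)$ by $(\gamma^2\beta,\gamma^{2\alpha}\lambda)$, and leaves the overlaps unchanged. We may therefore ignore the normalization of the mean.

Fix $u>0$ with $g_0(u)>1-\delta/2$, and define
$$\hat p=(1-r^{-3/2})\,p+r^{-3/2}\delta_r,\qquad p'=(1-h/R)\,\hat p+(h/R)\,\delta_R,\qquad\lambda=\frac\Lambda{hR^\alpha}.$$
Hats refer to $\hat p$, and $F$ now refers to $p'$. For $w=\pm e_\nu$, consider the open cone
$$\mathcal C_w=\Big\{x:\ w\cdot x>\sum_{\nu'\ne\nu}|x^{\nu'}|\Big\}.$$
In this cone $\xi\cdot x$ has the sign of $\xi\cdot w$ for every $\xi$. So, as $R\to\infty$, the map $F$ converges in $C^1$ on compact subsets of $\mathcal C_w$ to
$$F_w(x)=\beta\big[\,hw+\hat G_1(x)-\Lambda\,\zeta\big(hw+\hat G_1(x)\big)\,w\,\big].$$
This formula defines a $C^1$ map on all of $\mathbb R^M$.

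Given $\omega\in[1/(2\alpha),1/\alpha]$, determine $h>0$, $\Lambda$ and $\beta_*$ by
$$\Big(\frac h{h+\hat a(u)}\Big)^{\alpha-1}=\omega,\qquad\Lambda=(h+\hat a(u))^{1-\alpha},\qquad\beta_*=\frac u{h(1-\omega)} .$$
At $\beta=\beta_*$ we have $F_w(0)=uw$ and $F_w(uw)=0$. By (5),
$$DF_w(0)=\beta_*\hat a'(0)\,(\mathbb 1-\alpha\omega\,ww^{\mathsf T}),\qquad DF_w(uw)=\beta_*\hat a'(u)\,(\mathbb 1-\alpha\,ww^{\mathsf T}).$$
Thus $DF_w^2(0)$ multiplies by $\tau$ across $w$ and by $\tau\sigma$ along $w$, where
$$\tau=\beta_*^2\,\hat a'(0)\,\hat a'(u),\qquad\sigma=(\alpha-1)(\alpha\omega-1).$$

As $r\to\infty$ we have $\hat a(u)\to a(u)$, $\hat a'(u)\ge a'(u)/2$ and $\hat a'(0)\ge\sqrt r$. So $\tau\to\infty$ uniformly in $\omega$, while $\sigma$ runs from $-(\alpha-1)/2$ to $0$. For $\chi\in\{0,2\}$ and large $r$, the intermediate value theorem therefore gives an $\omega$ with $\sigma\tau^M=-\chi$.

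Now take $\beta$ slightly below $\beta_*$. Then $F_w(0)=u'w$ with $0<u'<u$. Hence $F_w^2(0)=cw$, where $c>0$ and $c\to0$ as $\beta\uparrow\beta_*$. By Taylor's formula, $c^{-1}F_w^2(cy)$ converges in $C^1$ on bounded sets to the affine map $Q$ given by
$$y^\nu\mapsto w^\nu-\chi\,\tau^{1-M}y^\nu,\qquad y^{\nu'}\mapsto\tau y^{\nu'}\quad(\nu'\ne\nu). \tag{11}$$
We use (11) as the definition of $Q$ on $\mathcal C_w$, where $w^\nu=\operatorname{sgn}y^\nu$.

Let $y$ range over a compact subset of $\mathcal C_w$. For small $c$, both $cy$ and $F_w(cy)$ lie in $\mathcal C_w$, the latter close to $uw$. Choosing first $\beta$ close to $\beta_*$ and then $R$ large, we obtain two conclusions.

- The map $c^{-1}F^2(cy)$ is as close to $Q$ in $C^1$ as we wish.
- The intermediate overlap $G_0(F(cy))$ is within $\delta$ of $w$, provided $r$ was chosen large. Indeed, replacing $p$ by $p'$ changes $G_0$ by at most $2(r^{-3/2}+h/R)$.

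The law $p'$ is then a $\delta$-enrichment, and it remains to study $Q$.

(a) Take $\chi=0$ and $\tau\ge2$. The point $y=(\tau^{M-1},\dots,\tau,1)$ lies in $\mathcal C_{e_1}$, and $Q$ shifts its coordinates cyclically. Its orbit visits $\mathcal C_{e_1},\dots,\mathcal C_{e_M}$ in turn. Each coordinate is reset once in the process, so $Q^M$ is constant near $y$. Hence the rescaled $F^{2M}$ is a contraction of a small ball about $y$ into itself, which gives the required cycle. The other orderings and signs follow by symmetry, at the same parameters.

(b) Take $\chi=2$. For $1\le j\le M/2$, write
$$(y^{2j-1},y^{2j})=\tau^{M+1-2j}(A_j,B_j),\qquad U_j=A_j+B_j,\qquad V_j=A_j-B_j,$$
and put $Z=y^M$ if $M$ is odd. Let $\Pi$ consist of the points $cy$ for which all the variables $U_j,V_j,Z$ lie in $[-1,1]$.

Fix a point at which $A_j,B_j,U_j,V_j,Z$ are all nonzero, and let $\tau\to\infty$. We check by induction that steps $2j-1$ and $2j$ of $Q$ play pair $j$. After $2j-2$ steps this pair equals $\tau^{M-1}(A_j,B_j)$, and all other coordinates are $O(\tau^{M-3})$. Suppose $|A_j|>|B_j|$, that is, $U_jV_j>0$. Then the point lies in a cone of pattern $2j-1$, and the next step gives
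$$(\operatorname{sgn}A_j-2A_j,\ \tau^MB_j).$$
Pattern $2j$ now dominates, and the following step gives
$$\tau\,(\operatorname{sgn}A_j-2A_j,\ \tau^{-1}\operatorname{sgn}B_j-2B_j).$$
The pair is now of order $\tau$, as the induction requires. The remaining $M-2j$ steps restore its original scale. If $U_jV_j<0$, the two patterns are played in the opposite order. For odd $M$, the last step plays pattern $M$ and sends $Z$ to $\operatorname{sgn}Z-2Z$.

In either order, adding and subtracting the two components shows that $Q^M$ converges, uniformly near the chosen point, to the map that applies
$$\Theta(U)=\operatorname{sgn}U-2U$$
to each of $U_j,V_j,Z$ separately. The map $\Theta$ sends each half of $[-1,1]$ affinely onto the whole interval. It therefore preserves the uniform law, and the signs of its iterates are independent and fair. The same is true of the signs of the products $U_jV_j$, which decide the order within the pairs.

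Almost every limiting orbit keeps $A_j,B_j,U_j,V_j,Z$ nonzero. So, for large $\tau$, there is a compact set of initial points, of probability at least $1-\delta$, whose first $nM$ steps under $Q$ start in the open cones prescribed by these signs. Now choose $\beta$ and $R$ as above. ∎

The rule (11) suppresses the strongest item and lets the others grow. It is a form of the competitive queuing proposed in theories of serial order [18,19]. Those theories build a circuit for the purpose, whereas here the rule comes from the degree law and the fatigue. The order is held in the activity, and so $2^M(M-1)!$ different tours coexist in one network whose weights encode none of them.

Some limits should be kept in mind. The parameter windows in Theorems 3 and 4 may be narrow, and the hubs in Theorem 4 are large. In Theorem 4(b) the law depends on the time horizon, so we have not proved that a single fixed law has a strange attractor. Nor do we treat bounded mean degree, diverging cutoffs, or the optimal exponent suggested in [9]. Within the model considered, however, the link between wiring and function proposed there becomes an exact criterion. In the large-network limit, activity can pass by itself from one random memory to another, for some temperature and fatigue, precisely when the degree law is heterogeneous.

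---

[1] I. Tsuda, Behav. Brain Sci. **24**, 793 (2001).

[2] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[3] H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).

[4] S. Betteti, G. Baggio and S. Zampieri, *A dynamical theory of sequential retrieval in input-driven Hopfield networks*, arXiv:2603.03201.

[5] C. Aguilar, P. Chossat, M. Krupa and F. Lavigne, *Latching dynamics in neural networks with synaptic depression*, PLoS ONE **12**, e0183710 (2017).

[6] J. Marro, J. J. Torres and J. M. Cortes, *Chaotic hopping between attractors in neural networks*, arXiv:q-bio/0604020.

[7] J. J. Torres, J. Marro, J. M. Cortes and B. Wemmenhove, *Instabilities in attractor networks with fast synaptic fluctuations and partial updating of the neurons activity*, arXiv:0805.1210.

[8] A. Basu, C. Orientale Caputo, F. L. Metz and A. Treves, *Dynamical mean-field theory of latching Potts networks*, arXiv:2611.16999.

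[9] S. Johnson, J. Marro and J. J. Torres, *Functional optimization in complex excitable networks*, arXiv:0805.1309.

[10] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[11] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

[12] M. Löwe and F. Vermet, *Capacity of an associative memory model on random graph architectures*, arXiv:1303.4542.

[13] S. Aubry and G. Abramovici, Physica D **43**, 199 (1990).

[14] F. R. Marotto, J. Math. Anal. Appl. **63**, 199 (1978).

[15] L. Chen and K. Aihara, Physica D **104**, 286 (1997).

[16] M. Kawamura, R. Tokunaga and M. Okada, *Bifurcation analysis in an associative memory model*, arXiv:cond-mat/0309651.

[17] E. Ott, C. Grebogi and J. A. Yorke, Phys. Rev. Lett. **64**, 1196 (1990).

[18] S. Grossberg, J. Math. Psychol. **17**, 199 (1978).

[19] G. Houghton, in *Current Research in Natural Language Generation*, edited by R. Dale, C. Mellish and M. Zock (Academic Press, 1990).
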